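# Online Caching Policies that Forget Uncached Files: Minimax Regret up to a Subpolynomial Factor

Claude

*Autonomous unpublished manuscript*

***Abstract*—No-regret caching policies usually keep statistics on files that they do not store, either exactly or in a sketch, while policies such as LRU forget a file when they evict it. We determine what forgetting costs. A policy is *trackless* if it observes only misses and the slots in which hits occur, and inserts only the requested file. Consider a cache of $C$ equal-size files and an arbitrary sequence of $T\ge 2C$ requests, fixed in advance and of known length. We prove that the minimax expected regret of trackless policies is $\sqrt{CT}+T/C$ up to a factor $T^{o(1)}$. We give a policy with two counters per cached file and regret $O(\sqrt{CT}+(T/C)\ln^{7/2}T)$ for every catalog size, which is order-optimal among all policies when $T\ln^7T\le C^3$. We also show that every trackless policy, even with unlimited memory, has worst-case regret at least $(T/C)\,e^{-O(\sqrt{\ln T\ln\ln T})}$. Trackless policies therefore stop being optimal at $T=C^{3\pm o(1)}$.**

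***Index Terms*—caching, regret, trackless policies, ghost entries, lower bounds.**

## I. Introduction

A cache must choose its content without knowing future requests. When no statistical model can be trusted, a policy is judged by its *regret*, the number of hits by which it trails the best fixed content. For capacity $C$ and $T$ requests, online gradient ascent and Follow-the-Perturbed-Leader (FTPL) have regret close to the unavoidable $\sqrt{CT}$ [2], [3]. To achieve this, they hold a weight or a counter for every file in the catalog.

Zhang, Alouf and Neglia [1] ask whether such guarantees are compatible with a small memory footprint. Their policy, FTPL-JL, keeps a score for each cached file and summarizes the request counts in a Johnson–Lindenstrauss sketch. Practical designs make a similar compromise. TinyLFU [5] keeps a sketch, and ARC [6] keeps *ghost entries*, the names of recently evicted files.

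At the other extreme, LRU, FIFO and SIEVE [7] keep nothing about files outside the cache. Such policies are called *trackless* [8], [9]. LRU has linear regret [2], but this does not tell us whether the cause is its eviction rule or forgetting itself. In the terms of [1], what can be achieved with no sketch at all?

We show that, up to a subpolynomial factor, forgetting costs $T/C$ hits, the share of a single slot. Our results concern expected regret, equal-size files, and request sequences that are fixed in advance and have a known length $T\ge2C$.

- We propose a trackless policy, Noisy-Rent, with regret $O(\sqrt{CT}+(T/C)\ln^{7/2}T)$. Against a static cache that is smaller by $O(\ln^{7/2}T)$ files, its regret is $O(\sqrt{CT})$. Neither bound depends on the catalog size.
- We prove that every trackless policy has worst-case regret at least $(T/C)\,e^{-O(\sqrt{\ln T\ln\ln T})}$. For any fixed capacity this is $T^{1-o(1)}$, however much memory, randomness and computation the policy uses.
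- We deduce a threshold. Trackless policies attain the optimal order $\sqrt{CT}$ when $T\ln^7T\le C^3$. They miss it by a polynomial factor when $T\ge C^{3+\eta}$, for fixed $\eta>0$ and $T\to\infty$.

Section II gives the model and reviews earlier work. Section III presents the policy, Section IV its guarantees, and Section V the lower bound. Section VI concludes.

## II. Problem Description and Background

Throughout, $T\ge\max\{2C,16\}$ and $L=\lceil\log_2T\rceil+2$, so that $2^L\ge4T$.

**Request.** An adversary chooses a finite catalog of $N$ files and requests $g_1,\dots,g_T$. It knows the policy but not the policy's random choices.

**Cache state.** The cache has $C$ numbered slots, initially empty. A request is a *hit* if its file is in some slot when it arrives.

**Trackless policy.** For each request, the policy is told either the slot in which it hits or that it is a miss. The policy may then empty any slots. After a miss, it may also place the requested file in an empty slot. Its decisions are arbitrary functions of $C$, $T$, the feedback so far, and private randomness. Its memory is not restricted, but it never reads a file name or a hash of one.

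**Regret.** Let $\mathrm{OPT}_c$ be the largest number of requests covered by at most $c$ files. The regret and the trackless minimax regret are

$$R_T=\mathrm{OPT}_C-\mathrm{hits},\qquad \mathcal R(C,T)=\inf_{\text{trackless}}\ \sup_{N,\,g_1,\dots,g_T}\mathbb E[R_T]. \tag{1}$$

Every policy, trackless or not, has worst-case regret $\Omega(\sqrt{CT})$ [2], [3]. We use the explicit form

$$\sup_{N,\,g_1,\dots,g_T}\mathbb E[R_T]\ge\tfrac14\sqrt{CT}. \tag{2}$$

To see this, draw the requests uniformly from $C$ pairs of files. A policy obtains at most $T/2$ hits on average. The difference $d$ between the counts in a pair has $\mathbb Ed^2=T/C$ and $\mathbb Ed^4\le4(T/C)^2$, so Hölder's inequality gives $\mathbb E|d|\ge\frac12\sqrt{T/C}$. Keeping the better file of each pair yields (2).

**Memory-efficient caching.** NFPL [4] samples the requests but keeps per-file counters. LFU-Lite [10] reduces the number of counters under stochastic requests. For FTPL-JL, [1, Thm. 3] bounds the regret in terms of the estimation error, and [1, Thm. 2] states a bound that does not depend on the sketch dimension. We do not rely on either. Their proofs use a gradient formula [1, Eq. (16)] whose coordinates are all equal, whereas that gradient is the vector of caching probabilities. Trackless policies have been studied in competitive analysis [8], [9]. We know of no published characterization of their regret.

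**Learning with little memory.** Peng and Zhang [11] and Peng and Rubinstein [12] learn from expert advice with a small pool of sampled experts. Their analyses count the times at which the best expert would have survived had it been sampled, and we borrow this idea. Their pools contain experts that are observed without being played, which in a cache would be ghost entries.

**Learning without identities.** Feige, Koren and Tennenholtz [13] prove a $T/\mathrm{polylog}\,T$ lower bound for a player who holds one unidentified arm, using the multi-scale random walk of [14]. Their setting resembles $C=1$, and our lower bound uses the same noise. With $C\ge2$, however, a policy can cancel common noise by caching two files side by side. The recursive construction of Section V is designed to defeat this.

## III. The Noisy-Rent Algorithm

Each cached file earns one credit per hit and pays rent when the cache is nearly full. Such accounting goes back to Misra and Gries [15] and to Landlord [16]. Files are admitted at random, as in sample-and-hold [17]. The difficulty is feedback: admitting a file raises the occupancy, which can trigger the rent that evicts it.

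We therefore base the rent on a noisy occupancy, using the binary-tree mechanism [18], [19]. Noisy counters were used to set prices in [20], and privacy was used to protect an algorithm's own randomness in [21].

For $t\ge1$, let $t^-$ be $t$ minus the largest power of two dividing $t$, and let $I_t=(t^-,t]$. Given $\varepsilon\in(0,1]$, let $\xi_1,\xi_2,\dots$ be independent integers with law $\varphi(\xi)\propto e^{-\varepsilon|\xi|}$. The *tree noise* with parameter $\varepsilon$ is

$$W_0=0,\qquad W_t=W_{t^-}+\xi_t. \tag{3}$$

For completeness, we prove the standard properties that we need.

**Lemma 1.** *For indices up to $2T$:*

*(a) each integer lies in at most $L$ of the intervals $I_t$;*

*(b) $\mathbb P(|W_t|\ge8L/\varepsilon)\le2^{-4L}$;*

*(c) given $W_0,\dots,W_s$, the laws of $(W_t)_{t>s}$ and $(W_t+1)_{t>s}$ are within a factor $e^{\varepsilon L}$ of each other at every point.*

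*Proof.* Intervals of equal length are disjoint and there are at most $L$ lengths, which gives (a). Each $W_t$ is a sum of at most $L$ terms $\xi_u$ whose intervals partition $(0,t]$. Summing geometric series gives $\mathbb Ee^{\pm\varepsilon\xi_u/2}\le2$, so the probability in (b) is at most $2^{L+1}e^{-4L}\le2^{-4L}$. For (c), add one to every $\xi_u$ with $s+1\in I_u$. This adds one to $W_t$ exactly when $t>s$, and by (a) it changes probabilities by a factor of at most $e^{\varepsilon L}$. □

The parameters of the policy are

$$q=\sqrt{C/T},\qquad B=\lceil1/q\rceil,\qquad \varepsilon=10^{-5}L^{-5/2},\qquad \Delta=\lceil8L/\varepsilon\rceil. \tag{4}$$

Thus $\Delta=O(\ln^{7/2}T)$. Let $H=\sum_{v=1}^B1/v\le L$. A *ticket* $\theta$ has law

$$\mathbb P(\theta=0)=1-q,\qquad \mathbb P(\theta=\infty)=\frac q2,\qquad \mathbb P(\theta=v)=\frac{q}{2Hv}\quad(1\le v\le B). \tag{5}$$

**Algorithm 1** Noisy-Rent

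```
Require: capacity C > 2Δ, horizon T, tree noise W with parameter ε.
 1: for steps t = 1, 2, ... until all T requests are served do
 2:     if |W[t-1]| ≥ Δ then freeze the cache for all remaining requests
 3:     if (number of cached files) + W[t-1] ≥ C - Δ then
 4:         subtract 1 from the credit of every cached file
 5:     else take the next request
 6:         if it is a hit then add 1 to the credit of its file
 7:         else draw a ticket θ
 8:             if θ ≠ 0 then admit the file with credit 1 and target θ
 9:     evict every file whose credit equals 0 or equals its target
10: end for
```

Each step is either a *rent step* (line 4) or a *request step* (lines 5–8). Line 9 evicts files that run out of credit. It also evicts some successful files, namely those that reach a finite target, and we say that their credit is *banked*. A file whose popularity oscillates enters and leaves the cache often, and the noise may then fail to hide it. The banked credit pays for this failure. Asi et al. [23] also harvest gains at random thresholds and use them as a budget, in a model where all experts are observed.

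To summarize, the policy is trackless and stores two counters per cached file. Generating $W$ takes a stack of at most $L$ values. Rent can be recorded in one global offset, with files grouped in a sorted list of equal-credit buckets. The policy then uses $O(C+\ln T)$ words and $O(1)$ amortized operations per request, counting a random draw as one operation.

## IV. Regret Guarantees

We first examine one file in isolation, letting an opponent control both its requests and the rent.

**Single-file game.** The game has $n=2T$ steps. A walk starts at $X_0=0$, and the file starts outside the cache. Step $t$ proceeds as follows.

1. The opponent chooses $X_t-X_{t-1}\in\{+1,-1,0\}$, meaning a request, a rent step, or neither. Its choice is an arbitrary function of the earlier *reports* $y_1,\dots,y_{t-1}$.
2. An independent ticket $\theta_t$ is drawn, and is used only if the file is absent and requested. The file is updated as in lines 4–9, with no capacity limit.
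3. With $x_t\in\{0,1\}$ indicating that the file is cached after the step, the opponent receives

$$y_t=x_t-x_{t^-}+\xi_t. \tag{6}$$

Let $z_t$ be the file's credit after step $t$, with $z_t=0$ if it is absent, and let $\Gamma_t$ be its total banked credit. Its *shortfall*, relative to being cached at all times, is $A_t=X_t-z_t-\Gamma_t$.

**Proposition 1.** *With parameters (4), $\mathbb E[A_n]\le606/q$ against every opponent.*

The proof is in Appendix A. It does not follow from the usual privacy guarantee of the tree mechanism, which deteriorates with the number of times that a file enters and leaves (see [22]). We instead bound the information in the reports by the peak credits of the file, and show that a fixed fraction of these peaks is banked on average.

**Theorem 1.** *If $C>2\Delta$, then on every request sequence fixed in advance, Noisy-Rent makes at most $\sqrt{CT}$ admissions in expectation and satisfies*

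$$\mathrm{OPT}_{C-2\Delta}-\mathbb E[\mathrm{hits}]\le608\sqrt{CT}. \tag{7}$$

*Consequently,*

$$\mathbb E[R_T]\le608\sqrt{CT}+2\Delta\,T/C. \tag{8}$$

*If $C\le2\Delta$, then (8) holds trivially for every policy.*

*Proof.* Consider an ideal run that omits line 2, has unlimited slots, and lasts exactly $n$ steps, idling once all requests are served. Let $\mathcal E$ be the event that $|W_t|<\Delta$ for all $t\le n$.

On $\mathcal E$, a request step begins with fewer than $C$ cached files, and a rent step begins with more than $C-2\Delta$. A request creates at most one credit and a rent step removes at least one, so all requests are served within $n$ steps. The ideal and actual runs therefore agree on $\mathcal E$.

Give each file its own ticket sequence. Fix a file $i$ and condition on the tickets of all other files. By (6), $x_t+W_t$ is the sum of the reports of $i$ at $t,t^-,(t^-)^-,\dots$. By induction on $t$, the type of step $t$ and the resulting states of the other files are functions of $y_1,\dots,y_{t-1}$. Thus, in the ideal run, file $i$ plays the single-file game, and $\mathbb E[A_n(i)]\le606/q$.

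Let $\Lambda$ be the number of rent steps, and let $S$ attain $\mathrm{OPT}_{C-2\Delta}$. On $\mathcal E$, conservation of credit gives

$$\mathrm{hits}+\mathrm{admissions}\ \ge\ (C-2\Delta)\Lambda+\sum_i\big(z_n(i)+\Gamma_n(i)\big).$$

All summands are nonnegative, and $\sum_{i\in S}X_n(i)=\mathrm{OPT}_{C-2\Delta}-|S|\Lambda$. Hence

$$\mathrm{OPT}_{C-2\Delta}-\mathrm{hits}\ \le\ \mathrm{admissions}+\sum_{i\in S}A_n(i).$$

Outside $\mathcal E$, the left side in the actual run is at most $T$, and the right side in the ideal run is at least $-2TC$. By Lemma 1(b), this case changes the expectation by less than 1. Both runs make at most $qT$ admissions on average. The total is at most $qT+606C/q+1$, which gives (7).

Finally, the $2\Delta$ least requested files of an optimal set of size $C$ receive at most $2\Delta T/C$ requests. This gives (8). □

## V. Regret Lower Bound

We now show that no trackless policy can avoid the second term of (8), apart from a subpolynomial factor.

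**Theorem 2.** *There is an absolute constant $c$ with the following property. For all $C\ge1$ and $T\ge\max\{2C,16\}$, and every randomized trackless policy, some fixed request sequence over $C+O(\sqrt{\ln T})$ files gives*

$$\mathbb E[R_T]\ge\frac TC\,e^{-c\sqrt{\ln T\ln\ln T}}. \tag{9}$$

On these sequences, FTPL with one counter per file has regret $O(\sqrt{CT}\ln^{1/4}N)$ [3], and needs only $O(\sqrt{\ln T})$ more counters than slots. For fixed $C$, these few ghost entries make the difference between $T^{1/2+o(1)}$ and $T^{1-o(1)}$.

Combining (2), (8) and (9) gives the main result.

**Corollary 1.** *For all $C\ge1$ and $T\ge\max\{2C,16\}$,*

$$\frac18\sqrt{CT}+\frac{T}{2C}\,e^{-c\sqrt{\ln T\ln\ln T}}\ \le\ \mathcal R(C,T)\ \le\ O\Big(\sqrt{CT}+\frac TC\ln^{7/2}T\Big).$$

*In particular, $\mathcal R(C,T)=\Theta(\sqrt{CT})$ if $T\ln^7T\le C^3$. If $T\ge C^{3+\eta}$ for a fixed $\eta>0$, then $\mathcal R(C,T)\ge\sqrt{CT}\cdot T^{\eta/(6+2\eta)-o(1)}$ as $T\to\infty$.*

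### A. The request sequence

Let $M=10^6L^5$, $\rho=1/M$ and $w_j=M^{j(j+1)/2}$. Let $k\ge1$ be the largest integer with $2kCw_{k-1}\le T$. Then $M^{k-1}\le w_{k-1}\le T$, and so $k\le L$.

There are $C-1$ *heavy* files and a set $G_0$ of *light* files. Fix subsets $G_0\supset G_1\supset\dots\supset G_k$ of sizes $m_j=4(k-j+1)$. Put

$$m=m_0,\qquad \alpha=\frac1{12m},\qquad \varepsilon'=\frac\alpha L,\qquad \Delta'=\frac{8L}{\varepsilon'},\qquad \gamma_j=\frac{e^{3\alpha}}{m_j-1}.$$

For $1\le j\le k$ and an integer $\omega$, define

$$\pi_j(\omega)=\frac1{m_j+2}+\rho\,\max\{-\Delta',\min\{\omega,\Delta'\}\}. \tag{10}$$

A *level-$j$ wall* consists of $2w_{j-1}$ passes over the heavy files in a fixed order. A *level-$j$ block* has a *favorite* $f\in G_j$ and is defined recursively.

- A level-0 block, or *leaf*, is a single request for its favorite.
- For $j\ge1$, a level-$j$ block consists of $n_j$ *children*, which are level-$(j-1)$ blocks, each preceded by a level-$j$ wall.
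- The block draws its own tree noise $W$ with parameter $\varepsilon'$. Given $W$, the favorites of the children are independent. That of child $b$ equals each $i\in G_j$ with probability $\pi_j(W_b+\mathbf 1\{i=f\})$. The four files of $G_{j-1}\setminus G_j$ share the remaining probability equally. Given their favorites, the children use fresh randomness.

Take $n_j=M^j$ for $j<k$, and $n_k=\min\{M^k,\lfloor T/(2kCw_{k-1})\rfloor\}$. The sequence is one level-$k$ block with a fixed favorite $f^*\in G_k$. It has $w=n_kw_{k-1}$ leaves and length $w(1+2k(C-1))\le T$. We pad it to length $T$ with requests for $f^*$. The maximality of $k$ gives $w\ge T/(4kC)$.

### B. Why the favorite cannot be found

A wall is *breached* if at least two light files are cached at its end. Comparing two light files across a level-$j$ wall requires a breach, which costs more than knowing the favorite of the block is worth. Without a breach, the noise hides whether the one light file held is the favorite.

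**Lemma 2.** *Fix a deterministic trackless policy and a level-$j$ block with $j\ge1$. Let $Z_b$ be the set of light files cached at the end of its $b$-th level-$j$ wall. Condition on a run up to the end of the first wall with $|Z_1|\le1$, and let the favorite $F$ then have any law $p$ on $G_j$. For every $b$,*

$$\mathbb P\big(F\in Z_b\text{ and }|Z_1|,\dots,|Z_b|\le1\big)\le\max\{p(Z_1),\gamma_j\}.$$

The sizes $m_j$ are chosen so that $\gamma_j\le\pi_{j+1}(\cdot)$. Changing files inside a block is then no better than keeping a member of $G_{j+1}$, so short-term favorites cannot compensate the policy for missing $f^*$. We prove Lemma 2 in Appendix B and Theorem 2 in Appendix C.

## VI. Conclusions

We determined, up to a factor $T^{o(1)}$, the minimax regret of trackless caching on request sequences fixed in advance. For horizons up to nearly $C^3$, counters on the cached files suffice for order-optimal regret, and no sketch can improve that order. For polynomially longer horizons, optimal regret requires the policy to use file identities.

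The subpolynomial factor remains open. It matters most for small caches, since our upper bound is trivial when $C\le2\Delta$. Our constants are large and not optimized, and we make no claim about the empirical performance of the parameters in (4).

## Appendix

### A. Proof of Proposition 1

**Epochs.** A *stay* runs from an admission to the next eviction. If the target is 1, both occur in the same step. The *peak* of a stay is the largest credit it has reached so far. Let $K=404L^2$.

An epoch starts at a time $a$ with $x_a=0$, the first one at $a=0$. For $t\ge a$, let $\Phi_t$ be the sum of $\min\{\text{peak},B\}$ at time $t$ over the stays begun in $(a,t]$. It increases by at most one per step.

The epoch ends at the first time $b$ with $\Phi_b=KB$, and is then called *complete*. If there is no such time, it ends at $b=n$. After a complete epoch, the next one starts at the first time $a'\ge b$ with $x_{a'}=0$, if there is one. The shortfall does not change in a step that begins with the file cached, so it is constant outside epochs.

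Fix the whole history up to the start $a$ of an epoch, and let $p$ be the conditional probability that the epoch is complete. We will prove

$$\mathbb E[A_b-A_a]\le303B(1-p). \tag{11}$$

At most one epoch is incomplete. Summing (11) over epochs therefore gives $\mathbb E[A_n]\le303B\le606/q$, as required. To prove (11), write

$$A_b-A_a=Y_b-(\Gamma_b-\Gamma_a),\qquad Y_t=X_t-X_a-z_t. \tag{12}$$

**Lower bound on the banked credit.** Reveal the reports, admissions and evictions as they occur, but not the target of the current stay. Suppose that a stay reaches a new peak $v\le B$, where admission is the case $v=1$. All targets at least $v$ would have produced the same past. The stay is therefore banked with conditional probability $\mathbb P(\theta=v\mid\theta\ge v)\ge1/(2Hv)$, in which case $\Gamma$ grows by $v$.

These are exactly the steps at which $\Phi$ grows, so $\Gamma_t-\Phi_t/(2H)$ is a submartingale in this filtration. Optional stopping and $H\le L$ give

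$$\mathbb E[\Gamma_b-\Gamma_a]\ge\frac{KB}{2L}\,p=202\,LB\,p. \tag{13}$$

**A muted game.** To bound $Y_b$, we modify the game after time $a$. The opponent's rule and the file's dynamics are unchanged, but the reports become

$$y_t=D_t+\xi_t,\qquad D_t=\chi_t\,(x_t-x_{t^-}),$$

where $\chi_t\in\{0,1\}$ is defined next. Let $h_s$ be the history of tickets and reports up to step $s$. For $a\le s\le t$, let

$$\Pi_{s,t}=\frac{\mathbb P(y_{s+1},\dots,y_t\mid h_s)}{\varphi(y_{s+1})\cdots\varphi(y_t)}$$

be the likelihood ratio of the later reports, in the muted game, against pure noise.

Set $\chi_t=1$ if $\Phi_{t-1}<KB$ and $\Pi_{s,u}\in[\frac12,2]$ for all $a\le s\le u<t$. Otherwise set $\chi_t=0$. This is a valid induction: the law of the first $t-1$ steps determines these ratios, so $\chi_t$ is a function of $h_{t-1}$. Until the last part of the proof, all probabilities refer to the muted game.

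Let $\mathcal H_{s,t}$ be generated by the tickets up to step $s$ and the reports up to step $t$. For $a<r\le t$, Bayes' rule gives

$$\mathbb P(\theta_r=\vartheta\mid\mathcal H_{r-1,t})=\mathbb P(\theta_r=\vartheta)\cdot\frac{\varphi(y_r-D_r^\vartheta)}{\varphi(y_r)}\cdot\frac{\Pi^\vartheta_{r,t}}{\Pi_{r-1,t}}. \tag{14}$$

The superscript denotes the value obtained when $\theta_r=\vartheta$. The middle factor lies in $[e^{-\varepsilon},e^\varepsilon]$.

**Lemma 3.** *Let $\delta=2^{-6L}$. For every $s\ge a$ and every history $h_s$,*

$$\mathbb P\big(\Pi_{s,t}\notin[\tfrac12,2]\text{ for some }t\mid h_s\big)\le\delta.$$

*Proof.* Condition on $h_s$ throughout, and let $\mathcal F_t$ be generated by the reports up to step $t$. The walk up to time $t$ is $\mathcal F_{t-1}$-measurable. For $t>s$, put $\mu_t=\mathbb P(D_t\ne0\mid\mathcal F_{t-1})$. We first bound $\sum_t\mu_t^2$.

*Step 1: no single admission is likely.* For $s<r\le t$,

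$$\mathbb P(\chi_t=1,\ \theta_r\ne0\mid\mathcal F_{t-1})\le5q. \tag{15}$$

For $r=t$, the ticket is independent of the past. For $r<t$, condition further on $\mathcal H_{r-1,t-1}$. The event $\chi_t=1$ requires $\Pi_{r-1,t-1}\ge\frac12$ and $\Pi_{r,t-1}\le2$. By (14), the nonzero tickets compatible with these conditions have total probability at most $4e^\varepsilon q\le5q$.

*Step 2: a likely change of state requires a large credit.* Call $t>s$ *exceptional* if $I_t$ contains $s$, or contains the step that ends the stay in progress at time $s$, if there is one. The target of that stay is part of $h_s$, so this property is $\mathcal F_{t-1}$-measurable. By Lemma 1(a), at most $2L$ indices are exceptional.

Let $t$ be nonexceptional, so that $t^-\ge s$. If $D_t=1$, the stay in progress at time $t$ began in $I_t$, and we put $V_t=\min\{z_t,B\}$. If $D_t=-1$, the stay in progress at time $t^-$ ended in $I_t$, and we put $V_t=\min\{z_{t^-},B\}$. In both cases that stay began after $s$. If $D_t=0$ or $t$ is exceptional, put $V_t=0$. Let $\bar V_t=\mathbb E[V_t\mid\mathcal F_{t-1}]$.

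Given the walk, the credit of a stay determines its admission step. Indeed, if $z_u=j>0$, the stay began just after the last visit to level $X_u-j$ before time $u$. Hence (15) gives $\mathbb P(V_t=j\mid\mathcal F_{t-1})\le10q$ for $1\le j<B$. Since $qB\ge1$, every nonexceptional $t$ satisfies

$$\bar V_t=\sum_{j=0}^{B-1}\mathbb P(V_t>j\mid\mathcal F_{t-1})\ge\sum_{j=0}^{B-1}(\mu_t-10qj)^+\ge\frac{\mu_t^2}{20q}. \tag{16}$$

*Step 3: the total credit is limited.* Charge each nonzero $V_t$ to the stay that defines it. By Lemma 1(a), a stay is charged at most $2L$ times. Each charge is at most its contribution to $\Phi$ at the last step with $\chi_t=1$, when $\Phi_t\le KB$. Therefore $\sum_tV_t\le U$ on every path, where $U=2LKB$.

It follows that $\mathbb E[\sum_{u\ge t}\bar V_u\mid\mathcal F_{t-1}]\le U$ for all $t$. Conditioning successively, starting from the largest index, gives the usual energy inequality

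$$\mathbb E\Big(\sum_t\bar V_t\Big)^d\le d!\;\mathbb E\sum_{t_1\le\dots\le t_d}\bar V_{t_1}\cdots\bar V_{t_d}\le d!\,U^d.$$

Thus $\mathbb E\exp(\sum_t\bar V_t/(2U))\le2$, and $\sum_t\bar V_t\le10LU$ except with probability $2e^{-5L}$. In that case, (16) and $qB\le2$ yield

$$\sum_t\mu_t^2\le2L+200\,qLU\le\Sigma,\qquad\text{where }\Sigma=802KL^2. \tag{17}$$

*Step 4: concentration.* The ratio $\ell_t=\Pi_{s,t}/\Pi_{s,t-1}$ equals

$$\ell_t=\sum_{d\in\{-1,0,1\}}\mathbb P(D_t=d\mid\mathcal F_{t-1})\,\frac{\varphi(y_t-d)}{\varphi(y_t)}.$$

Hence $|\ell_t-1|\le2\varepsilon\mu_t$ and $|\ln\ell_t|\le3\varepsilon\mu_t$. The conditional mean of $\ln\ell_t$ is a Kullback–Leibler divergence. It is nonnegative and at most the corresponding chi-square divergence, so it is at most $4\varepsilon^2\mu_t^2$.

Stop the sum $\sum_t\ln\ell_t$ just before $\sum_t\mu_t^2$ would exceed $\Sigma$. This is a stopping time because $\mu_t$ is predictable. By (4), $\varepsilon^2\Sigma\le1/(360L)$, so the conditional means sum to at most $0.1$. By the maximal Azuma–Hoeffding inequality with predictable ranges, the centered sum ever exceeds $\frac12$ in absolute value with probability at most

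$$2\exp\big(-1/(72\varepsilon^2\Sigma)\big)\le2e^{-5L}.$$

Since $0.6<\ln2$ and $4e^{-5L}\le\delta$, the lemma follows. □

**Lemma 4.** *There is an event $\mathcal G$ of probability at least $1-1/n$ on which all ratios $\Pi_{s,t}$ lie in $[\frac12,2]$, and such that for all $t>a$ and $J>0$,*

$$\mathbb P(\mathcal G,\ Y_t\ge J)\le e^{-J/(101B)}.$$

*Proof.* For $a<r\le t$, let $\mathcal B_{r,t}=\{\Pi_{r-1,t}\le2,\ \Pi^\infty_{r,t}<\frac12\}$. Fix $h_{r-1}$, and let $\mathbb Q$ make the reports from step $r$ onward independent with law $\varphi$. By the definition of $\Pi_{r-1,t}$,

$$\mathbb P(\mathcal B_{r,t}\mid h_{r-1})\le2\,\mathbb Q(\Pi^\infty_{r,t}<\tfrac12).$$

Let $\tau$ be the first time with $\Pi^\infty_{r,\tau}<\frac12$. One step changes this ratio by a factor of at most $e^\varepsilon$, so $\Pi^\infty_{r,\tau}\ge\frac13$. Changing measure at $\tau$ and applying Lemma 3,

$$\mathbb Q(\tau\le t\mid y_r)\le3\,\mathbb P(\tau\le t\mid h_{r-1},\theta_r=\infty,y_r)\le3\delta.$$

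Let $\mathcal G$ be the event that all $\Pi_{s,t}$ lie in $[\frac12,2]$ and no $\mathcal B_{r,t}$ occurs. Its complement has probability at most $n\delta+6n^2\delta\le1/n$.

Now fix $t$ and, without loss of generality, an integer $J\ge1$. Call $r\in(a,t]$ *lasting* if $X_u>X_{r-1}$ for all $u\in[r,t]$. The lasting steps $r_1<r_2<\cdots$ are determined by the reports, and $X_{r_j}=\min_{a\le u\le t}X_u+j$. Call $r_j$ *open* if $x_{r_j-1}=0$. If $r_j$ is not open, the stay in progress began at an open lasting step $r_i$, and its credit just before $r_j$ is $j-i$.

Suppose that $Y_t\ge J$, and let $t'\le t$ be the last time with $x_{t'}=0$. Then $X_{t'}=X_a+Y_t$, and the walk does not go below $X_{t'}$ on $[t',t]$. Hence $r_1,\dots,r_J$ exist and are at most $t'$. No open step among them has ticket $\infty$, since that stay would still be in progress at time $t'$.

Let $N_0$ and $N_1$ count the open steps among $r_1,\dots,r_J$ whose tickets are zero and finite nonzero, respectively. A stay with a finite target accounts for at most $B$ lasting steps, including its first. Therefore

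$$N_0+BN_1\ge J. \tag{18}$$

Assign a factor to each open step $r$ among the first $J$ lasting steps. The factor is $1+q/20$ if $\theta_r=0$, it is $1.01$ if $\theta_r$ is finite and nonzero, and it is $0$ if $\theta_r=\infty$. Replace the factor by $0$ unless

$$\Pi_{r-1,t}\in[\tfrac12,2],\qquad \Pi^\infty_{r,t}\ge\tfrac12,\qquad \Pi_{r,t}\le2.$$

All other steps have factor 1.

The first two conditions are $\mathcal H_{r-1,t}$-measurable. When they hold, (14) gives ticket $\infty$ conditional probability at least $q/10$. It also gives the nonzero tickets that satisfy the third condition total probability at most $5q$. The conditional mean of the factor is thus at most

$$1-\frac q{10}+\frac q{20}+\frac{5q}{100}=1.$$

The running product is therefore a supermartingale for the filtration $(\mathcal H_{r,t})_r$, and has mean at most 1. On $\mathcal G\cap\{Y_t\ge J\}$, by (18) and $q\ge1/B$, the full product is

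$$(1+q/20)^{N_0}\,1.01^{N_1}\ge e^{(N_0/B+N_1)/101}\ge e^{J/(101B)}.$$

Markov's inequality completes the proof. □

**Last steps.** Run the original and muted games with the same tickets and noise. On $\mathcal G$ they agree through step $b$. Put $\lambda=101B$. On $\mathcal G$, the original $Y_b$ therefore satisfies

$$Y_b\le Y_n^++\lambda L\,\mathbf 1\{\text{complete}\}+\sum_{t>a}(Y_t-\lambda L)^+,$$

where the variables $Y$ on the right belong to the muted game. By Lemma 4, the first term has expectation at most $\lambda$ on $\mathcal G$, and the sum has expectation at most $n\lambda e^{-L}\le\lambda$ on $\mathcal G$. Outside $\mathcal G$ we use $Y_b\le n$, which contributes at most 1.

Hence $\mathbb E[Y_b]\le3\lambda+\lambda Lp$. With (12) and (13),

$$\mathbb E[A_b-A_a]\le3\lambda+\lambda Lp-2\lambda Lp\le3\lambda(1-p).$$

This is (11). □

### B. Proof of Lemma 2

**The probabilities.** Since $m\le8L$ and $\Delta'=96mL^2$, we have $\rho\le\rho\Delta'\le1/(12m^2)$. Since $e^{3\alpha}\le1+1/(2m)$,

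$$\frac1{m_j+2}-\gamma_{j-1}\ge\frac1{m_j+3}\Big(\frac1{m_j+2}-\frac1{2m}\Big)\ge\frac1{2m^2}.$$

Consequently, for all $\omega$,

$$\frac1m\le\gamma_{j-1}\le\pi_j(\omega)\le\pi_j(\omega+1)\le\min\{\pi_j(\omega)+\rho,\ e^\alpha\pi_j(\omega)\}. \tag{19}$$

Each file of $G_{j-1}\setminus G_j$ receives a probability within $1/(48m)$ of $1/(2(m_j+2))$. This is positive and smaller than every value of $\pi_j$. In particular, the construction is well defined.

**Symmetry.** Call the feedback received so far the *view*. The policy is deterministic and the heavy requests are at fixed positions. The view therefore determines where each cached heavy file is, and which slots hold light files. If $|Z_c|\le1$, the view $v$ and the set $Z_c$ determine the whole state at the end of wall $c$.

Given that the next child has favorite $g$, let $\kappa(v',Z'\mid v,Z,g)$ be the probability of passing from state $(v,Z)$ to state $(v',Z')$ at the end of the next level-$j$ wall. Here $|Z|,|Z'|\le1$.

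Let $\sigma$ permute $G_{j-1}$ and fix all other files. By induction on the level, $\sigma$ maps a level-$(j-1)$ block with favorite $g$ to one with favorite $\sigma g$, in distribution. Renaming files does not affect trackless feedback. Hence

$$\kappa(v',\sigma Z'\mid v,\sigma Z,\sigma g)=\kappa(v',Z'\mid v,Z,g). \tag{20}$$

For $i\in G_j$, it follows that $\kappa(v',\{i\}\mid v,\{i\},g)$ depends on $(i,g)$ only through $\mathbf 1\{g=i\}$. Start from state $(v,\{i\})$ at wall $c$, and condition on $F$ and on the block's noise $W$. The probability that $Z_c=\dots=Z_b=\{i\}$ then has the form

$$\psi_c\big(v,\ (W_u+\mathbf 1\{i=F\})_{u\ge c}\big), \tag{21}$$

where the function $\psi_c$ depends on neither $i$ nor $F$. Average over the noise given $W_0,\dots,W_{c-1}$. By Lemma 1(c), the averages of $\psi_c$ in the cases $i=F$ and $i\ne F$ are within a factor $e^\alpha$ of each other. The same holds for $1-\psi_c$.

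**Keeping the initial file.** Let $\mathcal S=\{Z_1=\dots=Z_b\}$ and $\nu=e^{-\alpha}\,\mathbb P(\text{not }\mathcal S)$. If $Z_1=\{i\}$ with $i\in G_j$, the comparison for $1-\psi_1$ gives $\mathbb P(\text{not }\mathcal S\mid F=i)\ge\nu$. Thus

$$\mathbb P(\mathcal S,\ F\in Z_b)\le p(Z_1)(1-\nu). \tag{22}$$

For any other $Z_1$, both sides are zero.

**Changing files.** For $c<b$ and $i\in G_j$, define

$$E_{c,i}=\big\{|Z_1|,\dots,|Z_c|\le1,\ \ Z_c\ne\{i\},\ \ Z_{c+1}=\dots=Z_b=\{i\}\big\}.$$

These events are disjoint from each other and from $\mathcal S$.

Condition on $F=f$, on $W_1,\dots,W_c$, and on the run up to the end of wall $c$. Given $F$ and these noise values, that run is independent of the later noise. Assume that $E_{c,f}$ is still possible. There are at least $m_j-2$ files $i\in G_j\setminus(Z_c\cup\{f\})$. For each of them, the transposition of $i$ and $f$ fixes $Z_c$. By (19), it changes the law of the favorite of child $c$ by a factor of at most $e^\alpha$.

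By (20), each state $(v',\{f\})$ at wall $c+1$ is then at most $e^\alpha$ times as likely as $(v',\{i\})$. By (21), keeping the file from there to wall $b$ contributes another factor of at most $e^\alpha$. Conditionally, we thus have $\mathbb P(E_{c,f})\le e^{2\alpha}\,\mathbb P(E_{c,i})$, and this also holds for $i=f$.

Sum over these $m_j-1$ or more files, remove the conditioning, and sum over $c$. This gives

$$\mathbb P\Big(\bigcup_{c<b}E_{c,F}\Big)\le\frac{e^{2\alpha}}{m_j-1}\,\mathbb P(\text{not }\mathcal S)=\gamma_j\nu. \tag{23}$$

By (22) and (23), the probability in the lemma is at most $p(Z_1)(1-\nu)+\gamma_j\nu\le\max\{p(Z_1),\gamma_j\}$. □

### C. Proof of Theorem 2

The distribution of the sequence does not depend on the policy. It therefore suffices to bound the average regret of every deterministic policy. We compare with the static cache that holds $f^*$ and the heavy files.

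**One leaf.** Fix the position of a leaf. Let $F_j$ be the favorite of the level-$j$ block containing it, so that $F_0$ is the requested file and $F_k=f^*$. For $j\ge1$, let $W^{(j)}$ be the noise value used to draw $F_{j-1}$. Let $Z^{(j)}$ be the set of light files cached at the end of the last level-$j$ wall before the leaf. Define

$$u_0=\mathbb P(F_0\in Z^{(1)}),\qquad u_j=\mathbb P(F_j\in Z^{(j)})\ \ (j\ge1),\qquad u_j^*=\mathbb P(F_j=f^*).$$

The expected regret at the leaf is $u_0^*-u_0$.

Let $\beta_0$ be the probability that the wall just before the leaf is breached. For $j\ge1$, let $\beta_j$ be the probability that some level-$j$ wall of the leaf's level-$j$ block is breached.

For $j<k$, condition on $F_{j+1}$, on $W^{(j+1)}$, and on the run before the level-$j$ block. By (19) and the remark after it, $F_j$ then has a law $p$ with

$$p(i)\le\pi_{j+1}(W^{(j+1)})+\rho\,\mathbf 1\{i=F_{j+1}\}\qquad\text{for all }i.$$

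If $j\ge1$, the first wall of the block reveals nothing about $F_j$ and leaves a set $Z_1\subseteq Z^{(j+1)}$. Lemma 2 and $\gamma_j\le\pi_{j+1}(\cdot)$ give

$$u_j\le\beta_j+\mathbb E\,\pi_{j+1}(W^{(j+1)})+\rho\,u_{j+1}. \tag{24}$$

For $j=0$, (24) follows directly from the bound on $p$. At the top level $Z_1$ is empty, so Lemma 2 gives $u_k\le\beta_k+\gamma_k\le\beta_k+\frac12$, while $u_k^*=1$.

The file $f^*$ lies in every $G_j$. By Lemma 1(b), the truncation in (10) matters with probability at most $\zeta=2^{-4L}$. Hence

$$u_j^*\ge\mathbb E\,\pi_{j+1}(W^{(j+1)})+\rho\,(u_{j+1}^*-\zeta). \tag{25}$$

Subtract (24) from (25) and iterate. Since $M^{k-1}\le T$, we have $2\rho\zeta\le\rho^k/4$, and so

$$u_0^*-u_0\ \ge\ \frac{\rho^k}2-2\rho\zeta-\sum_{j=0}^k\rho^j\beta_j\ \ge\ \frac{\rho^k}4-\sum_{j=0}^k\rho^j\beta_j. \tag{26}$$

**The walls pay for the breaches.** Let $b_j$ be the expected number of breached level-$j$ walls. Summed over all leaves, the terms $\beta_0$ total $b_1$. For $j\ge1$, a level-$j$ block has at most $w_j$ leaves, so the terms $\rho^j\beta_j$ total at most $\rho^jw_jb_j=w_{j-1}b_j$. Since $w_0=1$, the terms subtracted in (26) total at most $\sum_{j\ge1}2w_{j-1}b_j$.

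No light file can be admitted during a wall, so two light files stay in the cache throughout a breached wall. Each of its passes then starts with some heavy file absent, and the request for that file is a miss. A breached level-$j$ wall thus costs the policy at least $2w_{j-1}$ misses. The static cache has no miss on any wall or in the padding.

**Last steps.** Adding the regret on the leaves and on the walls gives

$$\mathbb E[R_T]\ge\frac{w\rho^k}4\ge\frac{T}{16\,k\,C\,M^k}.$$

From $w_{k-1}\le T$ we get $(k-1)^2\ln M\le2\ln T$. Hence $M^k\le Me^{\sqrt{2\ln T\ln M}}$, where $\ln M=O(\ln\ln T)$. This proves (9). The catalog has $C+4k+3=C+O(\sqrt{\ln T})$ files. □
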